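# Explicit designs of every strength from one balanced pool ordering, for fixed block size and large order

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled screening is most predictable when the pools, and the overlaps between them, are used evenly. The HYPER method of Hong et al. keeps pool sizes even for any number of individuals by reading assignments from an ordering of all $q$-subsets of $m$ pools, which it computes for $q\le 3$. Here we construct, for every fixed $q$ and all sufficiently large $m$, an ordering that balances overlaps of every order at once. Any entry can be computed deterministically with $O(\log m)$ arithmetic operations. Every initial segment is a $t$-design whenever divisibility permits. In every initial segment, the numbers of blocks through any two $t$-sets differ by at most two, and by at most one if the divisibility conditions for a Steiner system $S(t,q,m)$ hold. For $t\ge2$, no ordering has a better guarantee. In particular, we obtain strongly explicit Steiner systems, resolvable designs, large sets and Baranyai partitions for every fixed block size and every sufficiently large admissible order. The construction uses finitely many lookup tables, depending only on $q$, whose existence rests on a theorem of Keevash. The threshold on $m$ is far beyond laboratory scale.

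## Introduction

Since Dorfman<sup>1</sup>, laboratories have saved tests by combining samples into pools. Hong, Dey, Lin, Cleary and Dobriban<sup>2</sup> stressed that a useful design should not depend on knowing the number of samples in advance. Their method, HYPER, fixes one list of all $q$-subsets of $m$ pools and gives the $i$th individual the $i$th subset. When $q$ divides $m$, Baranyai's theorem<sup>3</sup> supplies a list whose pool sizes stay within one of each other wherever it is stopped.

This raises two questions. How much balance can a single list have at all stopping points? And can its entries be computed directly?

The second question is already difficult for pool sizes alone. HYPER uses a rotation construction for $q=2$ and a construction of Beth<sup>4</sup> for $q=3$. Chee et al.<sup>5</sup> gave efficient Baranyai partitions for $q=4$ in certain congruence classes. A recent preprint<sup>6</sup> covers all admissible orders for $q=4$ and reduces each prime $q$ to a finite problem.

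The first question leads to design theory, because a list that uses every $t$-set of pools exactly once is a Steiner system $S(t,q,m)$. Keevash<sup>7</sup> proved that these exist for all large admissible $m$, and other proofs followed<sup>8,9</sup>. Keevash<sup>10</sup> also obtained resolvable designs and large sets. For large $m\equiv q \pmod{\operatorname{lcm}(1,\dots,q)}$ he obtained a *complete resolution*, a nested partition of all $q$-sets into Steiner systems of decreasing strength. This is the existence result closest to ours.

However, these proofs are probabilistic and build the whole design at once. The closest deterministic result we know is due to Cui et al.<sup>11</sup> They list the blocks of an $S(t,t+1,m)$ in time $m^{O(t^3)}$, for large admissible $m$ slightly below a power of $27$. Their orders are explicitly bounded and much smaller than ours. We know of no earlier method for general strength that finds the block through a given $t$-set in time polynomial in $\log m$. We call such a method *strongly explicit*.

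We address both questions for fixed $q$ and large $m$. One strongly explicit list contains designs of every strength and every admissible index, and it stays balanced between the stopping points at which exact designs are possible.

## Results

**Balance beyond pool sizes:** The *degree* of a set of pools is the number of individuals placed in all of them. The *$t$-spread* is the largest difference between the degrees of two $t$-sets. The maximal balance of Hong et al. controls the spread for $t=1$ and $t=q$. The intermediate levels also matter, since the overlap between two pools enters their bound on the expected number of tests.

A collection of $n$ blocks can have $t$-spread zero only if $n\binom qi/\binom mi$ is an integer for every $i\le t$. Let $w_t$ be the least positive such $n$, and let $\lambda_t=w_t\binom qt/\binom mt$ be the corresponding degree. Thus $\lambda_t=1$ exactly when the divisibility conditions for $S(t,q,m)$ hold. For $q=3$ the values are:

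| $m \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lambda_1$ | 1 | 3 | 3 | 1 | 3 | 3 |
| $\lambda_2$ | 2 | 1 | 6 | 1 | 2 | 3 |

**One ordering for all strengths:** For fixed $q$ and large $m$, Theorem 1 gives an ordering of all $q$-sets with the following properties for every $t\le q$.

- i) Cutting the list into consecutive runs of length $w_t$ produces $t$-designs of index $\lambda_t$.
- ii) Every initial segment has $t$-spread at most $\min(2,\lambda_t)$.
- iii) The blocks through a given $t$-set in a given run, with their positions, are found in $O(\log m)$ arithmetic operations.

The cases $t=0$ and $t=q$ of iii) convert a position into a block and a block into a position. The bound in ii) is optimal for every $t\ge2$ (Proposition 2), and also for $t=1$ under the assumption $q\mid m$ made in HYPER.

**Explicit designs:** Keep $q$ fixed and $m$ large, and let $1\le t\le q$. Every admissible index $\lambda\le\binom{m-t}{q-t}$ is a multiple of $\lambda_t$. So the first $\lambda\binom mt/\binom qt$ entries form a $t$-design of index $\lambda$ without repeated blocks. The case $\lambda=1$ gives Steiner systems of all large admissible orders.

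If $\lambda$ divides $\binom{m-t}{q-t}$, consecutive runs of that length form a large set. If $q\mid m$, the runs of length $m/q$ form a Baranyai partition that resolves all of these designs simultaneously. If every $\lambda_t$ equals one, the list is a complete resolution. All of these objects are strongly explicit by iii). The method also gives strongly explicit decompositions of large divisible complete hypergraphs into copies of any fixed hypergraph (Theorem 8).

**Outline of the construction:** Following Keevash<sup>10</sup>, we treat the digits of a position as extra vertices, so that an ordering becomes a hypergraph decomposition. We divide the vertices into a *stem* and many bounded *atoms*, each atom containing both pools and digits. The proportions are chosen so that the stem together with any collection of atoms is a smaller admissible instance. By inclusion–exclusion, the edges that meet exactly a given set of atoms then satisfy the divisibility conditions on their own.

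It remains to group these edge classes into bounded, nearly complete pieces. A recursively defined *scaffold* does this, and each piece is solved by table lookup.

Inflation with a common stem comes from the recursive constructions of Wilson<sup>12</sup> and Hartman<sup>13</sup>. Growing an explicit family from a constant-size object found by search is familiar from expanders<sup>14</sup>. The nested runs are analogous to those of Faure sequences<sup>15</sup>.

**Performance with independent infections:** Suppose tests are noiseless and individuals are positive independently with probability $p$. With our ordering, whatever the number $n$ of individuals, each one is retested with probability

$$\sum_{j=0}^q(-1)^j\binom qj(1-p)^{\nu_j}\ \pm\ 2\cdot3^qp,\qquad \nu_j=n\left(1-\binom{m-j}{q}\Big/\binom mq\right).\tag{1}$$

When $n\le w_t$, the putative positives can be listed from the set $P$ of positive pools in $O(|P|^t\log m)$ operations (Corollary 9).

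## Discussion

For fixed $q$ and large $m$, one list contains an exact design at every size that arithmetic allows, and its entries can be computed individually.

The result has three limitations. It uses Keevash's theorem to guarantee the tables, so it is not a new proof that designs exist. The tables and the threshold on $m$ are enormous, so it does not replace HYPER in the laboratory. Finally, when $q\nmid m$ we prove that pool sizes differ by at most two, and we do not claim that this is optimal. Finding small tables, and allowing $q$ to grow with $m$, are natural next problems.

## Supplementary Methods

### Designs, spread and the main theorem

Fix $q\ge2$ and let $m\ge q$. In a list of $q$-subsets of an $m$-set, $\deg(T)$ is the number of members containing $T$. The list is a *$t$-design of index $\lambda$* if every $t$-set has degree $\lambda$.

The integers $n$ for which $n\binom qi/\binom mi\in\mathbb Z$ for all $0\le i\le t$ are exactly the multiples of $w_t$. Hence $w_t\mid w_{t+1}$. Equivalently, $\lambda_t$ is the least positive integer $\lambda$ such that

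$$\lambda\prod_{j=i}^{t-1}\frac{m-j}{q-j}\in\mathbb Z\qquad(0\le i\le t).$$

It follows that

$$\lambda_0=\lambda_q=1,\qquad \lambda_t\mid q(q-1)\cdots(q-t+1),\qquad \lambda_t\text{ depends only on } m \bmod q!.\tag{2}$$

The $j$th *$t$-window* of an ordering consists of positions $jw_t,\dots,(j+1)w_t-1$. Operations are on integers of $O(\log m)$ bits, and implied constants may depend on $q$.

**Theorem 1.** *For every $q\ge2$ there are an integer $m_0$ and a deterministic algorithm such that, for each $m\ge m_0$, some ordering $S_0,S_1,\dots$ of all $q$-subsets of an $m$-set satisfies the following for all $0\le t\le q$.*

- *i) Every $t$-window is a $t$-design of index $\lambda_t$.*
- *ii) Every initial segment has $t$-spread at most $\min(2,\lambda_t)$.*
- *iii) Given $m$, a $t$-set $T$ and the number of a $t$-window, the algorithm returns the $\lambda_t$ pairs $(i,S_i)$ in that window with $T\subseteq S_i$, using $O(\log m)$ operations.*

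*The whole ordering can be written out in $O(m^q)$ operations.*

**Proposition 2** (Optimality). *Let $2\le t\le q<m$. If every initial segment of an ordering of all $q$-subsets has $t$-spread at most one, then $\lambda_t=1$.*

*Proof of Proposition 2.* We may assume $t<q$. Take the longest initial segment in which all $t$-sets have degree at most one, and let $L$ be the family of $t$-sets of degree zero. The segment is not the whole list, so let $S$ be the next entry. Adding $S$ creates a degree of two, and so leaves no degree of zero. Hence $L$ is a proper subfamily of $\binom St$.

Some $(t-1)$-set is not contained in $S$. All of its $t$-supersets are covered once, so $q-t+1$ divides $m-t+1$. Every $(t-1)$-set $B$ therefore lies in a multiple of $q-t+1$ members of $L$. If $B\subseteq S$, then $L$ contains all or none of the $q-t+1$ members of $\binom St$ through $B$. Any two $t$-subsets of $S$ are connected by single-element exchanges, so $L$ is empty. The segment is a Steiner system, and $\lambda_t=1$. □

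### Background on hypergraph decompositions

Let $H$ be an $r$-uniform hypergraph on $v$ vertices, where $r\ge2$, with its vertex set divided into parts. Let $X$ be a set of size $N$ divided into corresponding parts. The *index* of a set records its number of vertices in each part, and $\mathcal I$ is the set of indices of edges of $H$.

The *host* $K(X)$ consists of all $r$-subsets of $X$ with index in $\mathcal I$. Their multiplicities depend only on the index, and equal one unless stated otherwise. An *embedding* is a part-preserving injection. An *$H$-decomposition* partitions the edges, counted with multiplicity, into embedded images of $H$.

In an integer-weighted hypergraph, the *degree vector* of a set $B$ lists, for each $\tau\in\mathcal I$, the total weight of edges of index $\tau$ containing $B$. The hypergraph is *divisible* if, for every $B$, this vector lies in the group generated by the degree vectors in $H$ of the sets with the same index as $B$. Images of $H$ are divisible. So are sums and differences of divisible hypergraphs.

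Put $h=2^{50v^3}$. We use the following case of Keevash's generalized partite theorem<sup>10</sup> (Theorem 7.8, numbered 7.6 in another version; see also the exposition<sup>16</sup>). His labelled complex is taken to be the set of embeddings of subsets of $V(H)$ with image in $\mathcal F$.

**Theorem A** (Keevash). *For each $H$ and each sufficiently small $\omega>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let every part of $X$ have at least $N/h$ vertices. Let $\mathcal F$ be a down-closed family of subsets of $X$ containing all singletons. Let $G\subseteq\mathcal F$ be a divisible simple hypergraph whose edges have indices in $\mathcal I$. Suppose that:*

- *Regularity. The embeddings of $H$ in $G$ with vertex set in $\mathcal F$ can be given weights in $[\omega N^{r-v},\omega^{-1}N^{r-v}]$ so that every edge of $G$ receives total weight $1\pm c$.*
- *Extendability. Let $J$ be any down-closed family of subsets of $V(H)\times[h]$, each having at most one element over each vertex of $H$, and let $D\subseteq V(J)$. Every embedding of $D$ that maps the members of $J$ inside $D$ into $\mathcal F$ extends in at least $\omega N^{|V(J)\setminus D|}$ ways to an embedding of $V(J)$ that maps $J$ into $\mathcal F$ and maps into $G$ every member of $J$ that has index in $\mathcal I$ and is not contained in $D$.*

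*Then $G$ has an $H$-decomposition.*

We also use Theorem 1.2 of Ehard, Glock and Joos<sup>17</sup>.

**Theorem B.** *Let $\delta\in(0,1)$, $\ell\ge2$ and $\beta=\delta/(50\ell^2)$, and let $\Delta$ be sufficiently large. Let $\mathcal A$ be an $\ell$-uniform hypergraph with degrees at most $\Delta$, pair degrees at most $\Delta^{1-\delta}$, and at most $\exp(\Delta^{\beta^2})$ edges. Take at most $\exp(\Delta^{\beta^2})$ nonnegative edge weightings $\psi$, each with total weight $\psi(\mathcal A)\ge\Delta^{1+\delta}\max\psi$. Then some matching $\mathcal M$ satisfies $\psi(\mathcal M)=(1\pm\Delta^{-\beta})\psi(\mathcal A)/\Delta$ for all of them.*

### Hosts divided into atoms

A *split* of $X$ is a partition into a *stem* $F$ and nonempty *atoms*. It is an *$\varepsilon$-split* if the stem and every atom have at most $\varepsilon N$ vertices. This forces $N\ge1/\varepsilon$.

The *support* of a set is the collection of atoms it meets, and its *span* is the number of these atoms. For $0\le s\le r$, let $K_s(X)$ consist of the edges of $K(X)$ with span at least $s$. For a collection $W$ of atoms, let $X_W$ be the union of $F$ and the atoms in $W$.

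**Lemma 3.** *If $K(X_W)$ is divisible for every $W$, then $K_s(X)$ is divisible.*

*Proof of Lemma 3.* The edges with support exactly $W$ form the hypergraph
$$\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}K(X_{W'}),$$
which is divisible. Sum over all $W$ with $|W|\ge s$. □

Define
$$\mathcal F_s=\{B\subseteq X:\ |B|-\operatorname{span}(B)\le r-s\}.$$
This family is down-closed, and its $r$-sets are those of span at least $s$. Call a vertex *fresh* for $B$ if it lies in an atom that $B$ does not meet. Adding a fresh vertex preserves membership in $\mathcal F_s$.

Put $M=(vh)^r$. A simple hypergraph $G\subseteq K_s(X)$ is *$\varepsilon$-typical with densities $(d_\tau)_{\tau\in\mathcal I}$* if the following holds. Take a part $X'$ of $X$ and distinct $(r-1)$-sets $B_1,\dots,B_l\in\mathcal F_s$, with $l\le M$, such that adding a new vertex of $X'$ to $B_i$ gives an index $\tau_i\in\mathcal I$. Then
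$$\#\{x\in X':\ B_i\cup\{x\}\in G\text{ for all }i\}=|X'|\prod_i d_{\tau_i}\pm\varepsilon N.$$

**Lemma 4.** *For every $H$ and $d>0$ there is $\varepsilon>0$ with the following property. Let $X$ have an $\varepsilon$-split and parts of size at least $N/h$, and let $0\le s\le r$. Every divisible, $\varepsilon$-typical $G\subseteq K_s(X)$ with densities in $[d,1]$ has an $H$-decomposition.*

*Proof of Lemma 4.* We apply Theorem A with $\mathcal F=\mathcal F_s$. If $s=r$, the stem meets no member of $\mathcal F_s$, and we discard it. Asymptotic notation refers to $\varepsilon\to0$.

For extendability, place the vertices outside $D$ one at a time, each fresh for everything placed before it. Then every member of $J$ is mapped into $\mathcal F_s$. Each new vertex must extend at most $M$ sets of size $r-1$ in $\mathcal F_s$ to edges of $G$. Typicality leaves at least $(d^M/h-o(1))N$ choices at each step.

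For regularity, let $E$ be the number of embeddings of $V(H)$ in $X$. Let $n_\tau$, $|G_\tau|$ and $|H_\tau|$ count the $r$-sets of index $\tau$ in $X$, $G$ and $H$. By symmetry, an $r$-set of index $\tau$ is the image of an edge under $E|H_\tau|/n_\tau$ embeddings.

Fix $e\in G$ of index $\tau$, and put $\Pi=\prod_\sigma d_\sigma^{|H_\sigma|}$. Map an edge of $H$ onto $e$ and place the other vertices one at a time. Only $o(N^{v-r})$ outcomes involve a vertex that is not fresh. By typicality, the number of embeddings in $G$ through $e$ with vertex set in $\mathcal F_s$ is
$$(1+o(1))\,\frac{E|H_\tau|}{n_\tau}\cdot\frac{\Pi}{d_\tau}.\tag{3}$$

Almost all $(r-1)$-sets lie in $\mathcal F_s$, so typicality also gives $|G_\tau|=(1+o(1))d_\tau n_\tau$. Divisibility at $B=\varnothing$ says that $|G_\tau|/|H_\tau|$ does not depend on $\tau$. Hence (3) is asymptotically the same for all edges of $G$, and it has order $N^{v-r}$. A constant weighting therefore works. Both conditions hold with $\omega$ depending only on $H$ and $d$. □

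### The scaffold

An *$r$-scaffold* on a set $U$ is a family of subsets called *cells*, each with a *level* in $\{1,\dots,r\}$, such that every nonempty $W\subseteq U$ with $|W|\le r$ lies in exactly one cell of level at most $|W|$. This cell is the *owner* of $W$. Thus a cell of level $s$ owns all of its subsets of sizes $s,\dots,r$.

**Proposition 5.** *For all $r\ge2$ and $k$ there are integers $k_1>\dots>k_r\ge\max(k,r+1)$ and $g\ge2$ with the following property. Put $u_0=k_1$ and $u_{i+1}=gu_i+k_1$. Each set $U_i=\{0,\dots,u_i-1\}$ has an $r$-scaffold in which cells of level $s$ have size $k_s$ and $\{0,\dots,k_1-1\}$ is a cell of level one. An owner can be found in $O(i+1)$ operations, and all cells can be listed in $O(u_i^r)$ operations.*

*Proof of Proposition 5.* Take $k_r=\max(k,r+1)$. For $s=r-1,\dots,1$, choose $k_s\equiv k_{s+1}\pmod{k_{s+1}!}$ sufficiently large in terms of $k_{s+1},\dots,k_r$. Then $k_l\equiv k_j\pmod{k_j!}$ whenever $l<j$. Put $g=(k_1!)^{k_1}$.

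Let $H_j$ be the complete $j$-uniform hypergraph on $k_j$ vertices, with one part. If $z\equiv k_j\pmod{k_j!}$, then $(k_j-i)\cdots(k_j-j+1)$ divides $(z-i)\cdots(z-j+1)$ for every $i<j$. So the complete $j$-uniform hypergraph on $z$ vertices is divisible for $H_j$.

*Templates.* Fix $s$, and let $X$ consist of a stem of size $k_1$ and $k_s$ atoms of size $g$. We construct cells in $X$ of levels $j=s,\dots,r$ and sizes $k_j$ such that:

- (a) every $j$-set of span at least $s$ lies in exactly one cell of level at most $j$;
- (b) every $j$-subset of a cell of level $j$ has span at least $s$.

The cells of level $s$ are the rows of an orthogonal array of strength $s$ and index one, with $k_s$ columns and $g$ symbols, viewed as transversals of the atoms. Such an array exists because every prime power exactly dividing $g$ is at least $k_1$. Over each corresponding field, evaluate the polynomials of degree less than $s$ at $k_s$ points, and then take the product of the arrays<sup>18</sup>.

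Now let $j>s$, with the earlier levels constructed. By (a) and (b), no $(j-1)$-set lies in two earlier cells. The $j$-subsets of the earlier cells therefore form an edge-disjoint union $R\subseteq K_s(X)$ of complete hypergraphs, each divisible for $H_j$. Every $X_W$ has size $k_1+g|W|\equiv k_j\pmod{k_j!}$. By Lemma 3, $G=K_s(X)-R$ is divisible.

Let $B\in\mathcal F_s$ have size $j-1$. The set $B\cup\{x\}$ can fail to be an edge of $G$ only if $x$ lies in the stem, in an atom met by $B$, or in the one earlier cell that may contain $B$. This excludes at most $(j+1)g\le(j+1)|X|/k_s$ vertices. For large $k_s$, Lemma 4 therefore applies with density one. The vertex sets in the resulting $H_j$-decomposition are the cells of level $j$, and they satisfy (a) and (b).

*Recursion.* Let $U_0$ be a single cell of level one. Regard $\{0,\dots,k_1-1\}$ as the stem of $U_{i+1}$, and associate with each $x\in U_i$ the atom $\{k_1+gx+y:0\le y<g\}$. Make the stem a cell of level one. For each cell $C$ of level $s$ in $U_i$, place the template for $s$ on the stem and the atoms of $C$, taken in increasing order.

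Let $W'\subseteq U_{i+1}$ be nonempty, with size $j\le r$ and support $W\subseteq U_i$. If $W$ is empty, the stem contains $W'$, and by (b) no template cell of level at most $j$ does.

If $W$ is nonempty, suppose that a cell of level at most $j$ in the template of $C$ contains $W'$. Then $W\subseteq C$, and (b) shows that $|W|$ is at least the level of $C$. So $C$ owns $W$. By (a), the template of this owner has exactly one such cell. This proves the scaffold property.

To find an owner, compute the support, find its owner recursively if it is nonempty, and consult one of the $r$ fixed templates. Each stage takes $O(1)$ operations. Distinct cells share no $r$-set, so $U_i$ has at most $u_i^r$ cells. The costs of listing the successive stages form a geometric series. □

### Orderings as decompositions

We use Keevash's encoding of complete resolutions<sup>10</sup>, with multiplicities added so that every order is admissible. Let $H$ have parts $[q],\{y_0\},\dots,\{y_{q-1}\}$ and the $2^q$ edges
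$$T\cup\{y_{|T|},\dots,y_{q-1}\},\qquad T\subseteq[q].$$
Thus $r=q$ and $v=2q$.

A *host of order $m$* has a part $V$ of $m$ pools and parts $Y_0,\dots,Y_{q-1}$ of *digits*, where
$$|Y_t|=\frac{w_{t+1}}{w_t}=\frac{\lambda_{t+1}(m-t)}{\lambda_t(q-t)}.\tag{4}$$
An edge of *type $t$* has the form $(T;a_t,\dots,a_{q-1})$, with $|T|=t$ and $a_j\in Y_j$. We give it multiplicity $\lambda_t$. By (2), all parts have size between $m/(q\cdot q!)$ and $q!\,m$, so each has size at least $N/h$.

An image of $H$ is a *placement* $(S,a)$, consisting of a $q$-set $S\subseteq V$ and an address $a=(a_0,\dots,a_{q-1})$. An edge of type $t$ lies in
$$\binom{m-t}{q-t}w_t=\lambda_t\binom mq\tag{5}$$
placements.

**Lemma 6.** *The host of every order $m\ge q$ is divisible.*

*Proof of Lemma 6.* A set with nonzero degree vector consists of $i$ pools and one digit from each $Y_j$ with $j\in J$, for some $J\subseteq\{i,\dots,q-1\}$. It lies in edges of the types $t$ with $i\le t\le\min J$, where $\min\varnothing=q$. For these types, a set of the same index has degree $\binom{q-i}{t-i}$ in $H$. By (4), the degree in the host is
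$$\lambda_t\binom{m-i}{t-i}\prod_{j\ge t,\ j\notin J}|Y_j|=\binom{q-i}{t-i}\cdot\lambda_i\prod_{j\ge i,\ j\notin J}|Y_j|.$$
The multiplier of $\binom{q-i}{t-i}$ is an integer that does not depend on $t$. □

To bound the spread, we must space out the $\lambda_t$ occurrences of a set within a window. For $1\le t\le q$, divide $Y_{t-1}$ into *segments* numbered $1,\dots,\lambda_t$. Call a decomposition *staggered* if the placements covering any edge of type $t\ge1$ can be numbered $1,\dots,\lambda_t$ so that, for each $i<\lambda_t$, the $i$th has its digit $a_{t-1}$ in segment $i$. The last placement is unconstrained.

Put $\theta=1/(2q!)$, and for $0\le t\le q$ define
$$\rho_{t,i}=\begin{cases}1,&i<\lambda_t,\\ 1-\lambda_t\theta,&i=\lambda_t,\end{cases}\qquad \sigma_{t,i}=\frac{\rho_{t,i}}{\lambda_t(1-\theta)}.$$
Then $\rho_{t,i}\ge\frac12$ and $\sum_i\sigma_{t,i}=1$. Each $\sigma_{t,i}$ is a positive integer multiple of $1/(2q!-1)$.

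**Lemma 7.** *There is $\varepsilon>0$, depending only on $q$, with the following property. Suppose a host has an $\varepsilon$-split, and segment $i$ contains a fraction $\sigma_{t,i}\pm\varepsilon$ of $Y_{t-1}$ for all $t\ge1$ and all $i$. If $K_s(X)$ is divisible, where $0\le s\le q$, then it has a staggered decomposition.*

*Proof of Lemma 7.* We follow the reserve, nibble and cover pattern of the existence proofs<sup>7–9</sup>. Asymptotic notation refers to $\varepsilon\to0$, with constants depending only on $q$. Write $m$ for the order of the host. Number the copies of each edge of type $t$ from $1$ to $\lambda_t$.

*Step 1: a reserve.* Independently for each edge of $K_s(X)$, put its last copy in a reserve $Z$ with probability $\lambda_t\theta$, where $t$ is its type. Thus copy $i$ is unreserved with probability $\rho_{t,i}$. The hypergraph $Z$ is simple. In the definition of typicality, all but $o(N)$ vertices $x$ are fresh for $B_1\cup\dots\cup B_l$, and different fresh vertices give independent events. By Chernoff's inequality, $Z$ is $o(1)$-typical with densities $\lambda_t\theta$, with high probability.

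Define a $2^q$-uniform hypergraph $\mathcal A$ whose vertices are the unreserved copies. Consider a placement $(S,a)$ with all its edges in $K_s(X)$. For each of its edges of type $t\ge1$, select the copy whose number is the segment of $a_{t-1}$. For its edge of type $0$, select the only copy. If no selected copy is reserved, make the selected copies an edge of $\mathcal A$ with probability $\kappa/\prod\rho$, independently for each placement. Here $\kappa=2^{-2^q}$, and the product runs over the selected copies.

Condition on copy $i$ of an edge $e$ of type $t$ being unreserved. A placement obtained from $e$ by successively adding fresh vertices has all its edges in $K_s(X)$. By (5), the expected degree of this copy is
$$(1+o(1))\,\lambda_t\binom mq\,\sigma_{t,i}\cdot\frac{\kappa}{\rho_{t,i}}=(1+o(1))\frac{\kappa}{1-\theta}\binom mq.$$

The reserve decision for an edge $e'$ with $|e'\setminus e|=j\ge1$ changes this degree by $O(N^{q-j})$, and there are $O(N^j)$ such edges. Each of the $O(N^q)$ relevant placement decisions changes it by at most one. The squared changes sum to $O(N^{2q-1})$. By the bounded differences inequality, a deviation of $N^{q-1/4}$ has probability $e^{-\Omega(\sqrt N)}$.

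The same inequality gives, with high probability, a constant $c_1>0$ for which the following holds:

(∗) For every edge $e$ of $K_s(X)$ of type $t$ and every $i\le\lambda_t$, at least $c_1N^q$ placements through $e$ have all their other edges in $Z$ and, if $t\ge1$, have $a_{t-1}$ in segment $i$.

Indeed, the expected number of such placements is $\Omega(N^q)$. Fix an outcome with all these properties.

*Step 2: an almost perfect matching.* All degrees in $\mathcal A$ are $(1-o(1))\Delta$, where $\Delta=\Theta(N^q)$ is the maximum degree. Pair degrees are $O(N^{q-1})$.

For each $(q-1)$-set $B$, let $n_B$ be the number of unreserved copies containing $B$. Weight each edge of $\mathcal A$ by the number of its copies that contain $B$. The total weight is $(1-o(1))n_B\Delta$. Apply Theorem B with $\delta=1/(4q)$ to the weightings with $n_B\ge\sqrt N$.

Let $L$ be the family of unreserved copies that the resulting matching misses. Every $(q-1)$-set lies in at most $\eta N$ members of $L$, for some $\eta=o(1)$ with $\eta\ge N^{-1/2}$.

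*Step 3: covering $L$.* Take the members of $L$ in turn. For copy $i$ of $e$, choose uniformly among the placements in (∗) whose other edges are still unused in $Z$. Stop if some $(q-1)$-set lies in more than $\sqrt\eta N$ used reserve edges. Until then, only $O(\sqrt\eta N^q)$ placements are unavailable, since each of their other edges has a vertex outside $e$. So at least $c_1N^q/2$ choices remain.

Fix a $(q-1)$-set $B$. If $|B\setminus e|=j$, the conditional probability that the placement chosen for $e$ contains $B$ is $O(N^{-j})$. There are $O(\eta N^{j+1})$ such members of $L$. The number of chosen placements containing $B$ is therefore dominated by a sum of independent indicators with mean $O(\eta N)$. By Chernoff's inequality and a union bound, with high probability every $B$ lies in $O(\eta N)$ used reserve edges. In that case the process does not stop, and it covers $L$.

*Step 4: completion.* The unused part of $Z$ is still $o(1)$-typical, with densities at least $\theta$. It is divisible, because it is $K_s(X)$ minus images of $H$. Lemma 4 decomposes it. Every copy numbered $i<\lambda_t$ was covered in Step 2 or Step 3 using segment $i$, so the combined decomposition is staggered. □

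### Assembling the ordering

*Proof of Theorem 1.* Put $\gamma=q!(2q!-1)$ and write $m=f+\gamma u$ with $q\le f<q+\gamma$. By (2), all orders $f+\gamma j$ have the same values $\lambda_t$.

*Units.* By (4), the vertices of the host of order $m$ can be divided into a stem $F$, which is a host of order $f$, and $u$ identical *units*. Each unit has $\gamma$ pools and $\gamma\lambda_{t+1}/(\lambda_t(q-t))$ digits from $Y_t$. This last number is a multiple of $2q!-1$, because $\lambda_t(q-t)$ divides $q!$. The stem together with any $j$ units is a host of order $f+\gamma j$, and is divisible by Lemma 6.

Within each unit, divide the digits of $Y_{t-1}$ into segments in the exact proportions $\sigma_{t,i}$. Put the digits of the stem in segment $1$. Number each $Y_{t-1}$ from zero, first by segment, then by unit with the stem first, and then within the unit. Converting between this number and the location of a digit takes $O(1)$ operations.

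*Atoms.* Take $\varepsilon$ from Lemma 7, and apply Proposition 5 with $r=q$ and $k\ge2/\varepsilon$. Choose $m_0$ so that $u\ge u_0$. Let $i$ be the largest index with $u_i\le u$, so that $i=O(\log m)$. Put $b=\lfloor u/u_i\rfloor$. Since $u<u_{i+1}\le(g+1)u_i$, we have $1\le b\le g$.

Group consecutive units into $u_i$ atoms of $b+1$ or $b$ units each, with the larger atoms first. Identify these atoms with $U_i$.

*Pieces.* Give a cell $C$ of level $s$ the piece $K_s(X_C)$. It consists precisely of the edges whose support is owned by $C$. For the cell $\{0,\dots,k_1-1\}$, use $s=0$ instead, which adds the edges inside the stem. The pieces partition the host.

Each cell has at least $2/\varepsilon$ atoms, whose sizes differ by a factor of at most two. In each part, the stem is no larger than two units. So $X_C$ has an $\varepsilon$-split, and its segment proportions are within $\varepsilon$ of $\sigma_{t,i}$. Lemma 3 shows that its piece is divisible, and Lemma 7 gives a staggered decomposition.

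Up to order-preserving relabelling, a piece is determined by $f$, $b$, $s$ and its number of larger atoms. All of these are bounded in terms of $q$. Store one decomposition for each possibility. These finitely many tables and the scaffold templates can be found by exhaustive search, and they do not depend on $m$. Together they define a staggered decomposition of the whole host.

*Designs.* Give the placement $(S,a)$ the position $\sum_t a_tw_t$. This is a mixed-radix expansion, by (4). The edges of type $0$ show that each position occurs once. The edges of type $q$ show that each $q$-set occurs once. So we have an ordering.

A $t$-window is specified by the digits $a_t,\dots,a_{q-1}$. The edge $(T;a_t,\dots,a_{q-1})$ is covered exactly $\lambda_t$ times, which proves i).

*Spread.* An initial segment consists of complete $t$-windows and at most one incomplete window. The complete windows contribute equally to all $t$-sets, so the spread is at most $\lambda_t$.

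Suppose the last position taken from the incomplete window has its digit $a_{t-1}$ in segment $j$. For a $t$-set $T$, number its placements in that window as in the definition of staggering. Those numbered below $j$ have been taken. Those numbered strictly between $j$ and $\lambda_t$ have not. Only the numbers $j$ and $\lambda_t$ are undetermined. The window therefore contributes $j-1$, $j$ or $j+1$ to $\deg(T)$, which proves ii).

*Computation.* A query specifies an edge of the host. Compute its support, find the owner in $O(\log m)$ operations, and read the placements through the edge from the table for that piece. If the support is empty, use the designated cell. This proves iii). To write out the whole ordering, list the $O(m^q)$ cells and enter the boundedly many placements of each at their positions. □

### Decompositions into other hypergraphs

**Theorem 8.** *Fix an $r$-uniform hypergraph $H$ with $r\ge2$ and at least one edge. For every sufficiently large $m$ for which the complete $r$-uniform hypergraph on $m$ vertices is divisible for $H$, it has an $H$-decomposition in which the image of $H$ through any given edge is found deterministically in $O(\log m)$ operations.*

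*Proof of Theorem 8.* Use one part. Divisibility requires each $\binom{m-i}{r-i}$ to be a multiple of a fixed integer, so it is periodic in $m$, with some period $\gamma$. Take a stem of size $f\equiv m\pmod\gamma$, with $r\le f<r+\gamma$, and units of size $\gamma$.

Form atoms and pieces as in the proof of Theorem 1, using an $r$-scaffold with $k$ sufficiently large. Each piece is divisible by Lemma 3 and is $O(1/k)$-typical with density one. Lemma 4 supplies the finitely many tables, and queries are answered as before. □

### Performance of the pooling design

**Corollary 9.** *Let $m\ge m_0(q)$, and assign $n$ individuals by cycling through the ordering of Theorem 1. Suppose tests are noiseless, individuals are positive independently with probability $p$, and an individual is retested when all of their pools are positive. Then each individual's retest probability satisfies (1). If $n\le w_t$ with $t\ge1$, those to be retested can be listed from a nonempty set $P$ of positive pools in $O(|P|^t\log m)$ operations.*

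*Proof of Corollary 9.* Complete cycles do not change any spread. For a set $I$ of $j$ pools, the number of individuals in at least one of them is
$$n_I=\sum_{\varnothing\ne T\subseteq I}(-1)^{|T|-1}\deg(T).$$
By Theorem 1 ii), these numbers differ by at most $2^{j+1}$ as $I$ varies over the $j$-sets. Their average is $\nu_j$. Hence
$$|(1-p)^{n_I}-(1-p)^{\nu_j}|\le2^{j+1}p.$$

By inclusion–exclusion, an individual with pool set $S$ is retested with probability $\sum_{I\subseteq S}(-1)^{|I|}(1-p)^{n_I}$. The errors sum to at most $\sum_j\binom qj2^{j+1}p=2\cdot3^qp$, which gives (1).

For decoding, sort $P$ and query the first $t$-window for every $t$-subset $T$ of $P$. Keep a returned pair $(i,S_i)$ when $i<n$, $S_i\subseteq P$, and $T$ consists of the $t$ smallest pools of $S_i$. This lists each putative positive exactly once. □
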